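# Ringing and False Region Selection under Spatially Varying Neural Network Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatially varying neural network (SV-NN) priors obtain the weights of each hidden unit by soft-thresholding a Gaussian process, and a voxel is reported as important when some weight is nonzero there. The kernels used in practice make the latent process analytic. We ask what this process does, under the posterior, in the part of the image that has no effect. We show that it rings: a single point of mild roughness inside the true region drives it across the threshold in every ball of the null region. The selected set then converges to the whole image in Hausdorff distance, although the weights are estimated consistently. This happens for almost every infinitely differentiable truth. For one unit in one dimension, the false clusters follow the arcsine law and their number is of exact order $\log n/\log\log n$, with a constant that does not depend on the threshold or the bandwidth. For one unit and a randomly perturbed truth, every null ball contains a voxel whose inclusion probability and selection stability tend to one. The results hold for independent Gaussian voxels. They cover the linear soft-thresholded model, and ReLU networks of any known width whose true weights overlap and change sign.

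## 1. Introduction

Scalar-on-image regression is used both to predict an outcome and to locate the image regions on which it depends. Thresholded Gaussian processes are attractive priors for the second task, because their draws vanish exactly on contiguous sets. Examples include the hard-thresholded process of Shi and Kang (2015) and the soft-thresholded Gaussian process (STGP) of Kang et al. (2018), who also state a sign consistency theorem.

Wu et al. (2025) use STGPs as the weights of a single-layer network. They expand a modified squared exponential kernel in Hermite functions and select voxels by their posterior inclusion probabilities (PIPs). They prove a screening property, which guards against missing an important region. The reliability of the selected regions is supported empirically, by their stability across training sets.

Screening leaves open how the latent process behaves where the true weights vanish. The likelihood only asks it to stay between the two thresholds there, so one might expect it to remain well inside them. However, an analytic function cannot be adjusted in one place without moving everywhere. Analyticity is known to slow contraction rates (van der Vaart and van Zanten, 2011) and to make posterior variances vanish far from the data (Karvonen and Oates, 2026). We know of no study of its effect on the zero set of a thresholded posterior.

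The closest results come from approximation theory. Kadec (1960) showed that the alternation points of best uniform polynomial approximations follow the arcsine law along a subsequence. Saff and Shekhtman (1990) and Kroó and Swetits (1992) studied the sign changes of best $L^p$ errors. In bounded extremal problems for Hardy spaces, the solution saturates the bound imposed away from the data (Baratchart et al., 1996). These results concern convex problems in one variable. Our problem is nonconvex, has several spatial dimensions, and concerns posterior draws from noisy data.

In this paper, we prove that the posterior uses all the room between the thresholds, and slightly more. False regions appear in every null ball (Theorem 1). They cannot be avoided for all large sample sizes unless the truth is analytic where it is active (Theorem 2). In one dimension we count them asymptotically (Theorem 3), and we show that neither Bayesian false discovery rate (FDR) control nor stability removes them (Theorem 4). The main tool is an inequality that bounds the high-frequency content of the truth at one point by the fitted weight in a distant ball.

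Section 2 sets out the models. Section 3 contains the results, and Section 4 discusses their scope.

## 2. Method

### 2.1 Bayesian scalar-on-image regression

Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$, partitioned into voxels $\mathcal S_1,\dots,\mathcal S_p$ of volumes $|\mathcal S_j|>0$. For a continuous $\phi$, let $\bar\phi$ be the step function equal on each voxel to the average of $\phi$ there. All our arguments also apply if the average is replaced by the value at a fixed point of the voxel. For an image $\mathbf X$, put $\langle\phi,\mathbf X\rangle=\sum_j\bar\phi(\mathcal S_j)|\mathcal S_j|X(\mathcal S_j)$.

The data $\mathbf D_n$ are $n$ independent pairs with $Y_i\mid\mathbf X_i\sim\mathcal N(f^*(\mathbf X_i),1)$. We fit
$$f_\theta(\mathbf X)=K^{-1}\sum_{k=1}^K\zeta_k\,h\{\langle\mathfrak T_\upsilon(g_k),\mathbf X\rangle\},\qquad \mathfrak T_\upsilon(x)=\operatorname{sgn}(x)(|x|-\upsilon)_+,$$
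with fixed $K$ and $\upsilon>0$, in two cases.

* The **linear model** of Kang et al. (2018) has $K=1$, $h(x)=x$ and $\zeta_1=1$.
* The **network model** of Wu et al. (2025) has $h(x)=x_+$ and independent $\zeta_k\sim\mathcal N(0,\sigma_\zeta^2)$.

### 2.2 Prior Specifications

The latent processes have a fixed kernel proportional to $\exp\{-\kappa_1(\|s\|^2+\|s'\|^2)-\kappa_2\|s-s'\|^2\}$, where $\kappa_1\ge0$ and $\kappa_2>0$. Its expansion may be truncated at degree $M$:
$$g_k=\sum_{|\alpha|\le M}b_{k\alpha}\varphi_\alpha,\qquad b_{k\alpha}\ \text{independent}\ \mathcal N(0,1).$$
For $\kappa_1>0$ we use the expansion of Wu et al. (2025). Here $\varphi_\alpha$ is a fixed constant times $B^{|\alpha|/2}$ times a scaled Hermite function, normalized in $L^2(\mathbb R^d)$, with $0<B<1$. For the squared exponential kernel, $\kappa_1=0$, we take $\varphi_\alpha\propto\{(2\kappa_2)^{|\alpha|}/\alpha!\}^{1/2}s^\alpha e^{-\kappa_2\|s\|^2}$ and set $B=1/2$. In both cases $\varphi_\alpha$ is a fixed Gaussian function $w$ times a polynomial of degree $|\alpha|$.

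We allow $M=\infty$, or $M=M_n\to\infty$ at any speed. The effective degree of the posterior will turn out to be
$$N=\min\{M,\lfloor\log n/\log\log n\rfloor\}.$$

It is convenient to absorb the output weights. Put
$$a_k=|\zeta_k|/K,\quad \sigma_k=\operatorname{sgn}\zeta_k,\quad G_k=a_kg_k,\quad t_k=a_k\upsilon,\quad \beta_k=\mathfrak T_{t_k}(G_k),\quad a=\max_ka_k,$$
so that $f_\theta=\sum_k\sigma_kh(\langle\beta_k,\cdot\rangle)$. We drop the index $k$ when $K=1$.

The selected set $\mathcal A$ is the union of the voxels on which some $\bar\beta_k$ is nonzero. The PIP of voxel $j$ is $\mathfrak p_j=\Pr(\mathcal S_j\subseteq\mathcal A\mid\mathbf D_n)$.

## 3. Theory

Proofs are given in Appendix A. Let $\mathcal P_x$ denote the polynomials of degree at most $x$. Function norms are taken over $\mathcal B$. Constants $c,C>0$ do not depend on $n$ or $\theta$, and limits of posterior probabilities are in probability under the truth.

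A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(N^{-cN})$ for some $c>0$. Since $N^N\le n$, every negative power of $n$ is negligible. So is $C^N\cdot\mathrm{neg}$.

**Condition 1** *The $X_i(\mathcal S_j)$ are independent $\mathcal N(0,1/|\mathcal S_j|)$ variables. Moreover, $p\le n^C$ and all voxels have diameter at most $n^{-c}$.*

**Condition 2** *The truth is $f^*=\sum_{k\le K}\sigma_k^*h(\langle\beta_k^*,\cdot\rangle)$ with $\sigma_k^*=\pm1$. The weights $\beta_k^*=\mathfrak T_{t_k^*}(G_k^*)$ are linearly independent, with $G_k^*\in\mathcal C^d(\mathcal B)$ and $t_k^*\ge0$. In the linear model, $\sigma^*=1$ and $t^*=\upsilon$. There is a closed ball $U$ in the interior of $\mathcal B$, with center $s_0$, on which no $\beta_k^*$ has a zero.*

Condition 1 allows $p\gg n$ and uses the normalization of Kang et al. (2018), under which the signal has a nonzero limit as $p\to\infty$. Condition 2 says that the width is correct and that the true units overlap somewhere. The *null region* is $\mathcal R_0=\{s:\beta_k^*(s)=0\text{ for all }k\}$.

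In the network model, a large $|\zeta_k|$ raises the effective threshold $t_k$. This is restricted when the positive and negative parts of a true weight are close together. Define the *gap*
$$\gamma(\beta)=\inf\frac{|V\setminus\{\pm\beta>0\}|}{|V|},$$
where the infimum is over both signs and all balls $V\subseteq\mathcal B$ containing a point with $\pm\beta<0$. Let $\gamma^*=\max_k\gamma(\beta_k^*)$ in the network model. **In the linear model we set $\gamma^*=0$**, so that assumptions on $\gamma^*$ are void. The gap is zero if $\beta$ has an interior zero near which it is $\mathcal C^1$ with nonzero gradient. It is small if $\beta$ is positive on a ball and negative at a point just outside it.

To describe roughness, we regard $\mathcal B$ as the projection of the unit sphere $\mathbb S=\{\omega=(s,y)\}\subset\mathbb R^{d+1}$. Let $\omega_0$ be the point of the upper hemisphere above $s_0$. For a unit vector $\mathbf e\perp\omega_0$, put
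$$z(\omega)=\omega^\top\omega_0+i\,\omega^\top\mathbf e,\qquad \mathcal W_{m,l}(\psi)=\int_{\mathbb S}\psi(s)\,|y|\;z^m\Big(\frac{1+z}2\Big)^l d\omega .$$
This is the coefficient of $\psi$ against a wave of frequency $m$ and direction $\mathbf e$, localized within about $l^{-1/2}$ of $s_0$. It is a polynomial version of the Fourier–Bros–Iagolnitzer transform (Sjöstrand, 1982). Fix a countable dense set $\mathcal E$ of directions.

**Condition 3** *For each $\mathbf e\in\mathcal E$ and each rational $\epsilon\in(0,1)$, we have $|\mathcal W_{m,\lceil\epsilon m\rceil}(\beta_1^*)|\ge e^{-o(m)}$ as $m\to\infty$.*

The condition only excludes exponential decay, and it is typical.

**Lemma 1** *(a) Condition 3 holds at $s_0=0$ if $\beta_1^*(s)=A_0-A_1\|s\|^\nu$ near $0$, where $A_1\ne0$ and $\nu>0$ is not an even integer.*

*(b) For every $U$ there is $v\in\mathcal C^\infty$, supported in $U$, such that for every continuous $\psi$ the function $\psi+\xi v$ satisfies Condition 3 for Lebesgue almost every $\xi\in\mathbb R$.*

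For example, $(1-\|2s\|^3)_+$ satisfies Conditions 2 and 3 in the linear model when $d\le2$. By (b), Condition 3 holds for almost every smooth function in the sense of Hunt et al. (1992).

### 3.1 Structure of Posterior Draws

Let $D=\min\{M,\lceil\log^2n\rceil\}$. For $\theta=(\zeta,b)$, let $\theta'=(\zeta,b')$ be obtained by setting the coefficients of degree above $D$ to zero. Define $\|b\|_\circ^2=\sum B^{|\alpha|/2}b_{k\alpha}^2$ and
$$F_n(\theta')=\tfrac12E(f_{\theta'}-f^*)^2+\operatorname{pen}(\theta')/n,\qquad \operatorname{pen}(\theta')=\tfrac12\|b'\|_2^2+\tfrac12\|\zeta\|_2^2/\sigma_\zeta^2 .$$
The last term is omitted in the linear model. For a sufficiently large constant $A$, let
$$\Theta_n=\{\theta:F_n(\theta')\le\min F_n+n^{-1/5},\ \|b-b'\|_\circ\le n^{-A}\}.$$
Lemmas 2–5 assume Conditions 1 and 2. Their statements about $\theta$ hold for all large $n$, uniformly over $\Theta_n$.

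**Lemma 2** *We have $\Pr(\Theta_n\mid\mathbf D_n)\to1$. For $\theta\in\Theta_n$, after relabeling the units, $\sigma_k=\sigma_k^*$ and $\|\bar\beta_k-\beta_k^*\|_2=o(N^{-d})$.*

**Lemma 3** *Let $\theta\in\Theta_n$.*

*(a) We have $\|G_k\|_{\mathcal C^1}\le N^C(1+a_k)$. For each $\epsilon>0$, some $P_k\in\mathcal P_{(1+\epsilon)N}$ satisfies $|G_k-P_k|\le(1+a_k)\,\mathrm{neg}$ on the ball of radius $4$ in $\mathbb C^d$.*

*(b) For each $\delta>0$ there is $\gamma_0=\gamma_0(\delta,d)>0$ such that $\gamma^*<\gamma_0$ implies $a\le e^{\delta N}$.*

*(c) If $a\le e^N$, then $\|\beta_k-\bar\beta_k\|_\infty$ is negligible. Moreover, on $U$ the function $\beta_k$ has the sign of $\beta_k^*$ and $|\beta_k|\ge c$.*

Thus a posterior draw is essentially a thresholded polynomial of degree $N$. It also satisfies approximate normal equations.

**Lemma 4** *Let $0<\epsilon<1/2$, $\theta\in\Theta_n$ and $a\le e^N$. There are residuals*
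$$r_k=\chi_k\sum_{j\le K}(c_{kj}\beta_j-c_{kj}^*\beta_j^*)\quad\text{with}\quad\Big|\int r_kP\Big|\le\mathrm{neg}\cdot\|P\|_\infty\ \text{ for all }P\in\mathcal P_{(1-\epsilon)N}.$$
*Here $0\le\chi_k\le1$, and $\chi_k=1$ wherever $|\beta_k|$ exceeds a negligible level, in particular on $U$. The matrices $(c_{kj})$, $(c^*_{kj})$ and $(c^*_{kj})^{-1}$ are bounded. If $K=1$, then $c_{11}\ge c$.*

The next lemma is the key step. The residual inherits the roughness of the truth at frequencies just above $N$, and it cannot do so while vanishing on a distant ball.

**Lemma 5** *Let $0<\epsilon<1/2$. There is $\delta=\delta(\epsilon,U)\in(0,1]$ such that the following holds whenever $\theta\in\Theta_n$, $a\le e^{\delta N}$ and*
$$m\ge(1+2\epsilon)N,\qquad l\ge\epsilon N/2,\qquad m+l\le(1+6\epsilon)N. \tag{1}$$

*(a) $|\mathcal W_{m,l}(\beta_1^*)|\le C\max_k|\mathcal W_{m,l}(r_k)|+e^{-\delta N}$.*

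*(b) Let $\omega_1$ lie on the great circle through $\omega_0$ and $\mathbf e$. Suppose that, for some $0<\rho<1$, the cap $\{\omega:\omega^\top\omega_1>1-\rho\}$ projects into a set $J\subseteq\mathcal R_0$. There is $L=L(\rho)\ge2$ such that, if $\epsilon<1/L$,*
$$|\mathcal W_{m,l}(r_k)|\le e^{-\epsilon N}+e^{L\epsilon N}\sum_j\int_J|\beta_j| .$$

*Both bounds are uniform in $\mathbf e$. They remain uniform when $s_0$ is moved within the ball concentric with $U$ of half its radius.*

### 3.2 False Regions

**Theorem 1** *Suppose Conditions 1–3 hold. Let $J\subseteq\mathcal R_0$ be an open ball and let $\tau>0$. There are $\delta,\gamma_0>0$, depending only on $J$, $U$ and $\tau$, such that*
$$\Pr\Big(\sum_k\int_J|\bar\beta_k|\ge e^{-\tau N}\ \text{ or }\ a>e^{\delta N}\ \Big|\ \mathbf D_n\Big)\to1 .$$
*If $\gamma^*<\gamma_0$, the second alternative can be deleted, so $\Pr(\mathcal A\cap J\ne\emptyset\mid\mathbf D_n)\to1$. If $\gamma^*=0$, the Hausdorff distance between $\mathcal A$ and the whole image $\mathcal B$ tends to zero under the posterior.*

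Theorem 3 of Kang et al. (2018), as stated in the arXiv version, asserts that the posterior recovers the sign of the coefficient at all locations simultaneously. Its assumptions include our linear model with $d=1$, $p=n$ equal voxels, $\kappa_1=0$ and a truth taking both signs. Theorem 1 shows that this assertion fails, even on a ball far from the true region. There is no conflict with the screening property of Wu et al. (2025), which does not restrict false positives.

Along a subsequence, Condition 3 can be replaced by mere failure of analyticity. Some assumption of this kind is needed.

**Theorem 2** *Suppose Conditions 1 and 2 hold and $M=\infty$.*

*(a) Let $J=\{s\in\mathcal B:\|s\|>1-\rho\}\subseteq\mathcal R_0$, where $0<\rho<1$. There is $\gamma_0(\rho,U)>0$ with the following property. If $\gamma^*<\gamma_0$ and $\beta_1^*$ is not real analytic at $s_0$, then $\Pr(\mathcal A\cap J\neq\emptyset\mid\mathbf D_n)\to1$ along a subsequence.*

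*(b) In the linear model, suppose that $G^*$ is entire of finite order and that $|G^*|<\upsilon$ on a compact set $J$. Then $\Pr(\mathcal A\cap J\ne\emptyset\mid\mathbf D_n)\to0$.*

For instance, $G^*=2\upsilon e^{-4\|s\|^2}$ produces no false regions away from its support. By Lemma 1(b), an arbitrarily small smooth change inside that support produces them everywhere.

### 3.3 The Arcsine Law

Let $d=1$ and $\mu(ds)=ds/(\pi\sqrt{1-s^2})$. We use a variant of Kadec's theorem that requires no extremal property.

**Lemma 6** *Let $l,l'=N+o(N)$. Suppose that $\|r_N\|_1\le C$, that $r_N$ is orthogonal to $\mathcal P_l$, and that $|\int r_Nq_N|\ge e^{-o(N)}$ for some $q_N\in\mathcal P_{l'}$ with $\|q_N\|_\infty\le C$. Then each interval $J\subseteq[-1,1]$ contains $N\mu(J)-o(N)$ increasing points at which $r_N$ is nonzero and alternates in sign.*

**Theorem 3** *Suppose Conditions 1–3 hold, $d=K=1$ and $\gamma^*=0$. Let $J=[u,v]$ lie in the interior of $\mathcal R_0$. Let $\mathcal N(J)$ be the number of connected components of $\{\beta\ne0\}$ that meet $J$. Then, for every $\varepsilon>0$,*
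$$\Pr\Big(\Big|\frac{\mathcal N(J)}N-\frac{\arcsin v-\arcsin u}\pi\Big|>\varepsilon\ \Big|\ \mathbf D_n\Big)\to0 .$$

The limit does not involve $\upsilon$, $\kappa_1$, $\kappa_2$ or the size of the signal. In particular, a higher fixed threshold does not reduce the number of false clusters to first order.

### 3.4 Inclusion Probabilities and Stability

If the false regions moved from draw to draw, each voxel could still have a small PIP. We show that they generically stay in place. To exclude ties between posterior modes, we perturb the truth at random.

Let $K=1$. Take a smooth $0\le\chi\le1$ that is supported in $U$ and equals one near $s_0$. For any $0<\varrho<\min_U|\beta^*|/4$, put
$$\beta_\xi^*=\beta^*+\sum_\alpha\xi_\alpha v_\alpha,\qquad v_\alpha(s)=\varrho\,(2d)^{-|\alpha|}s^\alpha\chi(s),$$
where the $\xi_\alpha$ are independent and uniform on $[-1,1]$. The perturbation is smooth, is at most $2\varrho$ in absolute value, and changes no signs. Write $E_\xi$ for expectation over data generated with $\beta_\xi^*$.

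**Theorem 4** *Suppose Conditions 1–3 hold and $K=1$. For every open ball $J\subseteq\mathcal R_0$ there is $\gamma_0(J,U)>0$ such that, if $\gamma^*<\gamma_0$,*
$$\max_{j:\ \mathcal S_j\subseteq J}E_\xi(\mathfrak p_j)\to1\quad\text{in probability over }\xi .$$

The maximizing voxel depends on $n$ and the truth, but not on the data. The Bayesian FDR rule at level $\alpha_1>0$ selects every voxel with $\mathfrak p_j\ge1-\alpha_1$. It therefore selects this null voxel with probability tending to one. The voxel's stability, meaning its selection frequency over training sets of size $n$, also tends to one.

## 4. Conclusion

With an analytic kernel, the zeros of a soft-thresholded posterior are not reliable evidence about the null region. The false regions arise from approximation bias, so they are reproduced across data sets and receive high posterior confidence. Their weights tend to zero in $L^2$, and prediction remains consistent. This is a reason to keep a selection stage based on effect size, such as the second stage that Wu et al. (2025) propose but omit from their reported results.

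The results have limits. They are asymptotic in $N$, which grows slowly, and they do not quantify the effect at a given sample size. They assume independent Gaussian voxels on a ball and a fixed bandwidth. For networks with a large gap, including those with weights of one sign, we prove only the alternative in Theorem 1: either false regions appear or an output weight diverges exponentially in $N$. We have not treated overfitted widths, rescaled kernels or Matérn kernels.

## Appendix A. Proofs

We use the following classical facts about $P\in\mathcal P_l$ with $l\ge2$.

* **Markov and Nikolskii.** $\|P\|_{\mathcal C^1}\le l^C\|P\|_2$.
* **Bernstein.** $|P(x)|\le\{C(1+\|x\|)\}^l\|P\|_\infty$ on $\mathbb C^d$, so the monomial coefficients are at most $C^l\|P\|_\infty$. For $d=1$, $|P(x)|\le|\Phi(x)|^l\|P\|_\infty$, where $\Phi(x)=x+\sqrt{x^2-1}$ with $|\Phi|\ge1$. Also, $\log|\Phi(x)/2|=\int\log|x-s|\,\mu(ds)$.
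* **Remez** (Brudnyi and Ganzburg, 1973). If $V$ is a ball, $V'\subseteq V$ and $|V\setminus V'|\le\gamma|V|$ with $\gamma<1$, then
$$\sup_V|P|\le\Big(\frac{1+\gamma^{1/(2d)}}{1-\gamma^{1/(2d)}}\Big)^l\sup_{V'}|P| . \tag{2}$$
In particular, $\|P\|_\infty\le C^l\|P\|_{L^2(V)}$ for each fixed ball $V\subseteq\mathcal B$.

We also need two facts about the prior. Mehler's formula, or the exponential series when $\kappa_1=0$, gives $\sum_\alpha B^{-|\alpha|/2}|\varphi_\alpha(x)|^2\le Ce^{C\|x\|^2}$ on $\mathbb C^d$. Hence $g=\sum b_\alpha\varphi_\alpha$ satisfies $|g(x)|\le C\|b\|_\circ e^{C\|x\|^2}$. By Cauchy's estimate at radius $8\sqrt l$, its Taylor polynomial $g_{[l]}$ of degree $l$ satisfies
$$\sup_{\|x\|\le4}|g-g_{[l]}|\le C^ll^{-l/2}\|b\|_\circ . \tag{3}$$
The same bound, without the last factor, holds for $w$ and $1/w$.

Conversely, for $P\in\mathcal P_l$ the coefficients of $wP$ in the basis $\varphi_\alpha$ satisfy
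$$\|b(wP)\|_2\le C^ll^{l/2}\|P\|_\infty . \tag{4}$$
For $\kappa_1>0$, this follows from $\|b\|_2\le C^l\|wP\|_{L^2(\mathbb R^d)}$ and Bernstein's bound. For $\kappa_1=0$, it follows from the bound on monomial coefficients.

Finally, we record two properties of $\mathcal W$. For a polynomial $Q$ in one variable,
$$\int_{\mathbb S}\psi(s)|y|Q(z)\,d\omega=\int_{\mathcal B}\psi\,Q^\flat,\qquad Q^\flat(s)=\sum_\pm Q\big\{z\big(s,\pm\sqrt{1-\|s\|^2}\big)\big\}. \tag{5}$$
Odd powers of $y$ cancel, so $Q^\flat$ is a polynomial in $s$ of degree at most $\deg Q$. In particular, $|\mathcal W_{m,l}(\psi)|\le2\|\psi\|_1$.

Next, $z^j$ is a spherical harmonic of degree $j$, so it is orthogonal to $yP(s)$ when $\deg P<j-1$. Moreover, $|(1+z)/2|^2\le(1+\omega^\top\omega_0)/2$. Thus, if $\psi=P$ on a ball around $s_0$ and $\deg P<m-1$, subtracting $yP$ from $|y|\psi$ gives
$$|\mathcal W_{m,l}(\psi)|\le C(\|\psi\|_\infty+\|P\|_\infty)e^{-c_0l}. \tag{6}$$
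Here $c_0>0$ depends only on the radius of that ball.

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

Rotation invariance in the plane of $\omega_0$ and $\mathbf e$ gives
$$\int(\omega^\top\omega_0)^uz^j\,d\omega=2^{-u}\binom u{(u+j)/2}\int|z|^{u+j}d\omega\ \ge0 .$$
The integral is zero if $u<j$ or $u+j$ is odd. For $u=j^2$ it is at least $cj^{-d}$, because the binomial factor is at least $c/j$ and $|z|^{u+j}\ge c$ within distance $1/j$ of the great circle.

Let $\Psi=\sum_uq_u(\omega^\top\omega_0)^u$, where $\sum|q_u|<\infty$, the nonzero $q_u$ eventually have one sign, and $|q_{j^2}|\ge e^{-o(j)}$ for odd $j$. For large $j$, the integrals $\int\Psi z^j$ then have one sign, and their modulus is at least $e^{-o(j)}$ for odd $j$.

The polynomial $z^m\{(1+z)/2\}^l$ is an average of powers of $z$, with half of its weight on odd powers. Hence Condition 3 holds for every bounded $\psi$ with $y\psi=\Psi$ near $\omega_0$, since the rest of the sphere contributes $O(e^{-cl})$.

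For (a), take $\Psi=y\{A_0-A_1(1-y^2)^{\nu/2}\}$. Its odd coefficients eventually have one sign and are of order $u^{-1-\nu/2}$.

For (b), take $q_u=\exp(-u^{1/4})$. Let $v$ be $\Psi/y$ on the upper hemisphere, multiplied by a smooth cutoff supported in $U$ and equal to one near $s_0$. The set of $\xi$ with $|\mathcal W_{m,l}(\psi+\xi v)|<m^{-2}|\mathcal W_{m,l}(v)|$ has length at most $2m^{-2}$. Apply the Borel–Cantelli lemma to each of the countably many pairs $(\mathbf e,\epsilon)$. ∎

#### A.1.2 Proof of Lemma 2

We may write $\langle\phi,\mathbf X\rangle=W(\bar\phi)$, where $W$ is an isonormal process on $L^2(\mathcal B)$. Let $f_{[\beta]}=\sum\sigma_kh(W\beta_k)$. Thus $f_\theta=f_{[\bar\beta]}$, and $f^*$ is within $Cn^{-c}$ of $f_{[\beta^*]}$ in $L^2$.

*Identifiability.* We claim that $f_{[\beta]}\to f_{[\beta^*]}$ in probability implies, after relabeling, that $\sigma_k=\sigma_k^*$ eventually and $\beta_k\to\beta_k^*$. We also claim that, near $\beta^*$,
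$$E(f_{[\beta]}-f_{[\beta^*]})^2\ge c\sum_k\|\beta_k-\beta_k^*\|_2^2 . \tag{7}$$
Both claims are immediate in the linear model. In the network model, an isometry lets us assume that all weights lie in $\mathbb R^{2K}$, with the $\beta_k^*$ fixed.

Pass to a subsequence along which the direction of each $\beta_k$ converges to some $u_k$. On a closed ball missing the hyperplanes $u_k^\perp$, the function $f_{[\beta]}$ is eventually linear. So $f_{[\beta^*]}$ is linear there, and the gradients converge. Since $f_{[\beta^*]}$ has kinks along $K$ distinct hyperplanes, these must be the $u_k^\perp$.

Comparing the jumps of the gradient across each hyperplane gives $\sigma_k=\sigma_k^*$ and $\beta_k\to\pm\beta_k^*$. As $h(x)-h(-x)=x$, the sum of $\sigma_k^*\beta_k^*$ over the units with a minus sign is zero. By linear independence there are no such units.

The $L^2$ derivative of $f_{[\beta]}$ at $\beta^*$ is $v\mapsto\sum\sigma_k^*I(W\beta_k^*>0)Wv_k$. It is injective, because each unit is the only active one on some open cone. This gives (7).

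*The minimum of $F_n$.* By Jackson's theorem there are $Q_k\in\mathcal P_{N/2}$ with $\|wQ_k-G_k^*\|_\infty=o(N^{-d})$. Take $G_k=wQ_k$. In the network model, also take $\sigma_k=\sigma_k^*$ and $a_k=t_k^*/\upsilon+N^{-d-1}$. By (4), the penalty is at most $C^NN^{N/2}\le n^{2/3}$. Hence $\min F_n=o(N^{-2d})$. Together with identifiability, this proves the second assertion.

*Concentration.* Let $\ell_n(\theta)$ be the log-likelihood ratio against $f^*$, and let
$$\mathcal T=\{\operatorname{pen}(\theta')\le n,\ \|b-b'\|_\circ\le n^{-A}\}.$$
The dimension of $\theta'$ is $O(\log^{2d}n)$. If $M>D$, then $B^{D/2}$ is smaller than every power of $n$. Gaussian tail bounds therefore give $\mathcal T^c$ prior mass at most $e^{-n/2}$. By Markov's inequality, its contribution to the marginal likelihood ratio is at most $e^{-n/4}$ with probability tending to one.

With probability tending to one, all errors and standardized voxel values are at most $n$ in modulus. Then $\ell_n$ and $nF_n$ are $n^C$-Lipschitz on $\mathcal T$, with $C$ independent of $A$. For large $A$, they change by at most one when $\theta$ is replaced by the nearest point of an $n^{-A}$-net for $\theta'$. This net has $\exp\{O(\log^{2d+1}n)\}$ points, and we include a minimizer of $F_n$ in it.

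Let $\Delta=f_{\theta'}-f^*$. By identifiability, there is $\eta_0>0$ such that $E\min(\Delta^2,1)<\eta_0$ forces all $\|\bar\beta_k\|_2\le C$. At such a net point, Bernstein's inequality gives $|\ell_n+nE\Delta^2/2|\le n^{3/4}$, except with probability $2e^{-c\sqrt n}$.

At any other net point, $Ee^{\ell_n/2}=(Ee^{-\Delta^2/8})^n\le e^{-n\eta_0/9}$. So $\ell_n\le-n\eta_0/9$, except with probability $e^{-n\eta_0/18}$. A union bound makes these estimates simultaneous.

Integrating near the minimizer, the marginal likelihood ratio is at least $\exp(-n\min F_n-2n^{3/4})$. The contribution of $\Theta_n^c$ is at most
$$e^{-cn}+\exp(-n\min F_n-n^{4/5}+2n^{3/4}).$$
Since $\min F_n\to0$, the ratio tends to zero. ∎

#### A.1.3 Proof of Lemma 3

(a) On $\Theta_n$ we have $\|b'\|_2\le\sqrt n$. If $M>N$, then $N^N=n^{1-o(1)}$, and (3) at degree $\lfloor(1+\epsilon)N\rfloor$ has error at most $n^{-\epsilon/2+o(1)}$. If $M=N$, write $g_k=wQ$ and replace $w$ by its Taylor polynomial of degree $\lfloor\epsilon N\rfloor$.

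In both cases, $g_k$ is within $(1+\|g_k\|_\infty)\,\mathrm{neg}$ of $\mathcal P_{(1+\epsilon)N}$ on the complex ball, and hence also in $\mathcal C^1(\mathcal B)$. The Markov–Nikolskii inequality gives
$$\|g_k\|_{\mathcal C^1}\le N^C\big(\|\bar g_k\|_2+n^{-c}\|g_k\|_{\mathcal C^1}\big)+(1+\|g_k\|_\infty)\,\mathrm{neg}.$$
Now $|g_k-\beta_k/a_k|\le\upsilon$ and $\|\bar\beta_k\|_2\le C$, so $\|\bar g_k\|_2\le C(1+1/a_k)$. Absorb the small terms on the left and multiply by $a_k$.

(b) The linear model has $a=1$, so consider the network model. Let $\gamma^*<\gamma_0\le4^{-d}$, and assume $a_k\ge1$. By (a), the oscillation of $g_k$ on a voxel is negligible.

Choose a ball $V$ in the definition of $\gamma(\beta_k^*)$ with ratio less than $\gamma_0$, say for the plus sign. By Lemma 2, $0<\bar\beta_k\le C$ on a fraction at least $1-\gamma_0$ of $V$. On that set, $|g_k-\upsilon|\le C/a_k+\mathrm{neg}$. At some other point of $V$ we have $\bar\beta_k<0$, and there $g_k\le-\upsilon+\mathrm{neg}$.

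Apply (2) to an approximant of $g_k-\upsilon$ of degree $2N$. This gives
$$\upsilon\le\exp\{5N\gamma_0^{1/(2d)}\}(C/a_k+\mathrm{neg}).$$
It suffices to choose $5\gamma_0^{1/(2d)}<\delta$.

(c) The first assertion follows from (a). Hence $\|\beta_k-\beta_k^*\|_2=o(N^{-d})$.

Suppose that $\beta_k^*\ge5c_1>0$ on $U$; the negative case is symmetric. Fix a polynomial $P^*$ within $c_1$ of $\beta_k^*$ on $U$. Outside a subset of $U$ of volume $o(N^{-2d})$, we have $|\beta_k-\beta_k^*|\le c_1$, and so $|G_k-t_k-P^*|\le2c_1$. For this exceptional volume and degree $2N$, the factor in (2) is $1+o(1)$. Therefore $|G_k-t_k-P^*|\le3c_1$ on all of $U$, and $G_k-t_k\ge c_1$ there. ∎

#### A.1.4 Proof of Lemma 4

Let $R(\beta)=\frac12E(f_{[\beta]}-f_{[\beta^*]})^2$, which is Lipschitz on bounded subsets of $(L^2)^K$. Put $\mathcal V=w\mathcal P_{(1-\epsilon/2)N}$ and $\eta=N^{-c_2N}$. Choose $0<c_2<\epsilon/8$ so small that $n^{-1/5}$, and the voxelization and truncation errors of size $e^{2N}n^{-c}$, are $O(\eta)$.

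*A family of competitors.* Let $v\in\mathcal V^K$ with $\|v\|_2\le1$. By (4),
$$\|b(v_k)\|_2\le C^NN^{-\epsilon N/4}\sqrt n\le\eta^2\sqrt n .$$
Starting from $\theta'$, replace $G_k$ by $G_k+v_k$. In the network model, also replace $a_k$ by $a_k+\eta$, so that the new coefficients are $\{a_kb_k'+b(v_k)\}/(a_k+\eta)$.

In either model, the new coefficients have norm at most $\|b_k'\|_2+\eta\sqrt n$. So $\operatorname{pen}/n$ rises by $O(\eta)$, and the thresholds move by $O(\eta)$. By the definition of $\Theta_n$,
$$R(\beta)\le R\{\mathfrak T_t(G+v)\}+C\eta . \tag{8}$$

*Stationarity.* Let $S_k$ be $\mathfrak T_{t_k}$ mollified at scale $\eta$. Then $|S_k-\mathfrak T_{t_k}|\le\eta$ and $0\le S_k'\le1$, with $S_k'(x)=1$ for $|x|\ge t_k+\eta$.

Minimize $R\{S(G+v)\}+\|v\|_2^2$ over the unit ball of $\mathcal V^K$. Comparison with $v=0$ and (8) shows that a minimizer has $\|v\|_2^2\le C\eta$. It is therefore interior, and $\|v\|_\infty$ is negligible. With $\tilde\beta=S(G+v)$ and $\chi_k=S_k'(G_k+v_k)$, the first-order condition gives
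$$\Big|\int\chi_k\nabla_kR(\tilde\beta)\,u\Big|\le C\sqrt\eta\,\|u\|_2,\qquad u\in\mathcal V. \tag{9}$$
Every $P\in\mathcal P_{(1-\epsilon)N}$ is within $\mathrm{neg}\cdot\|P\|_\infty$ of $\mathcal V$, by a Taylor expansion of $1/w$. So (9) extends to these $P$ with a negligible bound.

*The gradient.* In the linear model, $\nabla R=\tilde\beta-\beta^*$. In the network model, let $\vartheta$ be the angle between functions $\psi$ and $\psi'$. Differentiating the arc-cosine kernel of Cho and Saul (2009) gives $E\{I(W\psi>0)h(W\psi')Wu\}=\int\Gamma(\psi,\psi')u$, where
$$\Gamma(\psi,\psi')=\frac1{2\pi}\Big\{(\pi-\vartheta)\psi'+\sin\vartheta\,\frac{\|\psi'\|_2}{\|\psi\|_2}\psi\Big\}. \tag{10}$$
Thus
$$\nabla_kR=\sum_j\sigma_k\sigma_j\{\Gamma(\tilde\beta_k,\tilde\beta_j)-\Gamma(\tilde\beta_k,\beta_j^*)\}=\sum_j(c_{kj}\tilde\beta_j-c_{kj}^*\beta_j^*),$$
with bounded coefficients.

As $\tilde\beta\to\beta^*$, we have $c_{kj}^*\to\sigma_k^*\sigma_j^*\Pr(W\beta_k^*>0,W\beta_j^*>0)$. This limit is the Gram matrix of linearly independent variables, so it is invertible. For $K=1$, $c_{11}\to1/2$. Finally, replacing $\tilde\beta$ by $\beta$ causes a negligible error. ∎

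#### A.1.5 Proof of Lemma 5

(a) Let $\psi_k=r_k+\sum_jc_{kj}^*\beta_j^*$. By Lemmas 3 and 4, on $U$ this function equals $\sum_jc_{kj}(P_j\mp t_j)$ up to a negligible error. This polynomial has degree at most $(1+\epsilon)N<m-1$. Both it and $\psi_k$ are bounded on $\mathcal B$ by $N^Ce^{\delta N}$. So (6) gives
$$|\mathcal W_{m,l}(\psi_k)|\le N^Ce^{\delta N-c_0\epsilon N/2}+\mathrm{neg}.$$
Take $\delta=\min(1,c_0\epsilon/5)$ and invert $(c_{kj}^*)$.

(b) We lower the degree of $z^j$ with little change outside the cap, in the spirit of Chebyshev economization.

The set $E=\{|x|\le1,\ \operatorname{Re}x\le1-\rho\}\subset\mathbb C$ has logarithmic capacity less than one. Otherwise, its equilibrium measure would be that of the disk, which is uniform on the whole circle. By the theorem on Fekete polynomials (Ransford, 1995, Section 5.5), there is a monic polynomial $\Pi$, of some degree $q$, with zeros in $E$ and $|\Pi|\le1/2$ on $E$.

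For positive integers $\lambda$ and $u$, let $j_0=(q\lambda+1)u$ and divide:
$$x^{j_0}=H(x)\Pi(x)^{\lambda u}+Q_0(x),\qquad\deg Q_0<j_0-u .$$
The quotient $H$ is the polynomial part of $x^u\prod_i(1-x_i/x)^{-1}$, where the $x_i$ are the $q\lambda u$ zeros of $\Pi^{\lambda u}$. The absolute sum of its coefficients is therefore at most $\binom{j_0}u\le\{e(q\lambda+1)\}^u$.

Fix $\lambda$ with $e(q\lambda+1)2^{-\lambda}\le e^{-1}$, and multiply by $x^{j-j_0}$. For every $j\ge j_0$, we obtain $Q$ of degree at most $j-u$ such that
$$|x^j-Q(x)|\le e^{-u}\ \text{ on }E,\qquad |x^j-Q(x)|\le e^{C_\rho u}\ \text{ for }|x|\le1 .$$
The same holds for any rotation of $E$. Since $\operatorname{Re}\{z(\omega)\overline{z(\omega_1)}\}=\omega^\top\omega_1$, the map $z$ sends the complement of the cap into such a rotation.

Take $u=\lceil7\epsilon N\rceil$ and $N\le j\le(1+6\epsilon)N$. If $L$ is large, then $j\ge j_0$. Also $\deg Q\le(1-\epsilon)N$, so $\int r_k|y|Q(z)\,d\omega$ is negligible by (5) and Lemma 4. Hence
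$$\Big|\int r_k|y|z^j\,d\omega\Big|\le\mathrm{neg}+2e^{-u}\|r_k\|_1+2e^{C_\rho u}\int_J|r_k| .$$
Here $\|r_k\|_1\le C$, and $|r_k|\le C\sum_i|\beta_i|$ on $J$. Since $\mathcal W_{m,l}(r_k)$ is an average of these integrals, the claim follows after enlarging $L$. ∎

#### A.1.6 Proof of Lemma 6

The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, there is therefore a measure $\nu=\sum_{i=1}^u\nu_i\delta_{x_i}$ with the same integrals over $\mathcal P_{l'}$ as $r_N$, where
$$x_1<\dots<x_u,\quad u\le l'+2,\quad \sum|\nu_i|\le C,\quad \nu_ir_N(x_i)>0 .$$
Write $\sum_i\nu_i/(x-x_i)=H(x)/\Omega(x)$, with $\Omega=\prod_i(x-x_i)$. Orthogonality makes this function $O(x^{-l-2})$ at infinity. Thus $\deg H\le u-l-2=o(N)$ and $u=N+o(N)$.

Since $\nu_i=H(x_i)/\Omega'(x_i)$, consecutive weights have opposite signs with at most $\deg H$ exceptions. It remains to show that the $x_i$ have limiting distribution $\mu$.

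Integrate $q_NH/\Omega$ around the ellipse $|\Phi|=R>4$. There, $|q_N|\le CR^{l'}$, $|H|\le R^{o(N)}\|H\|_\infty$ and $|\Omega|\ge(R/2-2)^u$. The integral equals $2\pi i\int q_N\,d\nu$. As $R$ is arbitrarily large, we obtain $\|H\|_\infty\ge2^{-N}e^{-o(N)}$.

Next, let $T_l$ be the Chebyshev polynomial. Orthogonality gives
$$T_l(x)\frac{H(x)}{\Omega(x)}=\int\frac{T_l(s)}{x-s}\,\nu(ds),$$
which is bounded on each closed disk disjoint from $[-1,1]$. At some point of that disk, $|H|\ge e^{-o(N)}\|H\|_\infty$, because $\deg H=o(N)$. At that point, $|\Omega|\ge e^{-o(N)}|\Phi/2|^N$.

Consequently, any weak limit $\mu'$ of the empirical measures of the $x_i$ satisfies
$$\int\log|x-s|\,(\mu'-\mu)(ds)\ge0,\qquad x\notin[-1,1].$$
The left side is harmonic, including at infinity, where it vanishes. By the minimum principle it is zero. So $\mu'$ and $\mu$ have the same moments, and $\mu'=\mu$. ∎

### A.2 Proof of Theorems

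#### A.2.1 Proof of Theorem 1

The great circles through $\omega_0$ cover $\mathbb S$. So some $\mathbf e\in\mathcal E$ gives a circle whose projection meets $J$, and Lemma 5(b) applies for some $\rho$.

Choose a rational $\epsilon<\min(1,\tau)/(2L)$, and take $\delta$ from Lemma 5. The indices $m=\lceil(1+2\epsilon)N\rceil$ and $l=\lceil\epsilon m\rceil$ satisfy (1). For $\theta\in\Theta_n$ with $a\le e^{\delta N}$, Condition 3 gives
$$e^{-o(N)}\le e^{-\delta N}+Ce^{-\epsilon N}+Ce^{\tau N/2}\sum_k\int_J|\beta_k| .$$
For large $n$, every such $\theta$ therefore satisfies
$$\sum_k\int_J|\beta_k|\ge2e^{-\tau N}. \tag{11}$$
Lemmas 2 and 3(c) give the first assertion, and Lemma 3(b) gives the second.

For the last assertion, an open ball in $\mathcal B$ either lies in $\mathcal R_0$ or contains an open set on which some $\beta_k^*\neq0$. In the latter case $\mathcal A$ meets it by Lemma 2. Apply this to finitely many small balls whose centers form a fine net of $\mathcal B$. ∎

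#### A.2.2 Proof of Theorem 2

(a) Every great circle meets the equator $y=0$, and the cap with parameter $\rho$ around a point of the equator projects into $J$. Fix $\epsilon<1/L(\rho)$. Take $\delta$ from Lemma 5 and $\gamma_0$ from Lemma 3(b).

Suppose there is no subsequence as claimed. By Lemma 2, for every large $n$ some $\theta\in\Theta_n$ has $\mathcal A\cap J=\emptyset$. Its weights are negligible on $J$. Since $N$ takes every large integer value, Lemma 5 gives
$$|\mathcal W_{m,l}(\beta_1^*)|\le Ce^{-cm}\qquad\text{whenever }|l-\epsilon m|\le2d+2 . \tag{12}$$
This bound is uniform over $\mathbf e$ and over centers near $s_0$. We show that it implies analyticity.

Let $\Psi_j$ be the spherical harmonic components of $\Psi=|y|\beta_1^*$. The average of $z^j$ over $\mathbf e$ is the zonal harmonic equal to one at $\omega_0$. Hence, for $j\ge1$,
$$\Psi_j(\omega_0)=q(j)\operatorname*{Ave}_{\mathbf e}\int\Psi z^j\,d\omega,$$
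where $q$ is a polynomial of degree $d-1$.

Let $Z_l$ be binomial with parameters $(l,1/2)$, and put $V_{m,l}=E\sum_{j<m+Z_l}\Psi_j$. Then
$$V_{m+1,l}-V_{m,l}=2(V_{m,l+1}-V_{m,l})=E\,\Psi_{m+Z_l}.$$
At $\omega_0$, the right side is the average over $\mathbf e$ of the integral of $\Psi$ against $q(z\partial_z)[z^m\{(1+z)/2\}^l]$. This integral is a combination of $\mathcal W_{m+i,l-i}(\beta_1^*)$, $0\le i<d$, with coefficients $O(m^d)$.

By (12), the increments of $V_{m,\lceil\epsilon m\rceil}$ are therefore $O(e^{-cm})$ on a neighborhood of $\omega_0$. These functions are spherical polynomials of degree at most $2m$, and they converge to $\Psi$ in $L^2$.

Bernstein's theorem states that a series of trigonometric polynomials of degrees $O(m)$, with terms $O(e^{-cm})$ on an open box, has a real analytic sum there. Applied in spherical coordinates, it shows that $\Psi$ is analytic at $\omega_0$. So $\beta_1^*$ is analytic at $s_0$, a contradiction.

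(b) The Taylor polynomial of $G^*/w$ of degree $\lfloor N/2\rfloor$ has negligible error. The construction in Section A.1.2 then shows that $\min F_n$ is negligible. Hence $\|\beta-\beta^*\|_2$ is negligible on $\Theta_n$.

By Lemma 3(c), $G-G^*=\beta-\beta^*$ on $U$. Also, $G-G^*$ is at negligible distance from $\mathcal P_{2N}$. By (2), $\|G-G^*\|_\infty\to0$. Thus $|G|<\upsilon$ on a fixed neighborhood of $J$. ∎

#### A.2.3 Proof of Theorem 3

By Lemma 2, it suffices to consider an arbitrary sequence $\theta_n\in\Theta_n$. Lemma 3(b) gives $a\le e^{o(N)}$.

*Lower bound.* Fix a small rational $\epsilon$, and take $r$ from Lemma 4. Let $P\in\mathcal P_{(1-\epsilon)N}$ satisfy $\int_UPQ=\int rQ$ for every $Q$ in this space. Taking $Q=P$ and using (2) shows that $P$ is negligible.

The function $\tilde r=r-P1_U$ is exactly orthogonal to $\mathcal P_{(1-\epsilon)N}$. By Lemma 5(a), Condition 3 and (5), for large $n$ there is $q\in\mathcal P_{(1+6\epsilon)N}$ with $\|q\|_\infty\le2$ and $|\int\tilde rq|\ge e^{-\epsilon N}$.

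Let $\epsilon$ decrease to zero sufficiently slowly, and apply Lemma 6. On $J$ we have $\tilde r=c_{11}\chi_1\beta$. So the alternation points lie in distinct components of $\{\beta\ne0\}$, and $\mathcal N(J)\ge N\mu(J)-o(N)$.

*Upper bound.* Let $H$ be either $G-t$ or $G+t$. Let $\nu_n$ be $1/N$ times the counting measure of its zeros in $[-1,1]$, with multiplicity. Lemma 3(a) gives $|H(x)|\le e^{o(N)}|\Phi(x)|^N$ for complex $|x|\le4$.

Take an open interval $J_1$ with $J\subset J_1\subseteq\mathcal R_0$. We have $|H|\ge|\beta|$. So by (11), every $x\in J_1$ is a limit of points $x_n$ with $|H(x_n)|\ge e^{-o(N)}$. For $0<\rho\le3$, Jensen's formula gives
$$\int\log_+\frac\rho{|s-x_n|}\,\nu_n(ds)\le\frac1{2\pi}\int_0^{2\pi}\log|\Phi(x+\rho e^{i\vartheta})|\,d\vartheta+o(1)=\int\log_+\frac\rho{|s-x|}\,\mu(ds)+o(1).$$
Taking $\rho=3$ shows that the $\nu_n$ have bounded mass. By lower semicontinuity, any weak limit $\nu$ satisfies the same inequality at every $x\in J_1$, without the $o(1)$.

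Integrate over $x\in J_1$ and divide by $2\rho$. For small $\rho$, this gives $\nu(J)\le\mu(J_1+[-\rho,\rho])$. Shrinking $\rho$ and $J_1$ yields $\limsup\nu_n(J)\le\mu(J)$.

All but at most two of the components meeting $J$ have both endpoints in $J$. These endpoints are zeros of $G-t$ or $G+t$, and an endpoint shared by two components is a multiple zero. Therefore $\mathcal N(J)\le N\mu(J)+o(N)$. ∎

#### A.2.4 Proof of Theorem 4

Assume that $\beta^*>0$ on $U$; otherwise, exchange positive and negative parts below. By shrinking $J$, it suffices to find a voxel that meets $J$.

Each $\beta_\xi^*$ satisfies Condition 2 with the same $U$, $\mathcal R_0$ and $\gamma^*$. The perturbation is within $C2^{-m}$ of $\chi$ times a bounded polynomial of degree $m-2$. By (6), its coefficients $\mathcal W_{m,\lceil\epsilon m\rceil}$ decay exponentially, so Condition 3 also holds. Write $\Theta_n(\xi)$ for the corresponding set, and take $\gamma_0$ small enough that $a\le e^N$ on it.

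*Step 1: every draw is positive somewhere in $J$.* Let $J$ have center $s_1$ and radius $\rho$, and let $J'$ be the concentric ball of radius $\rho/2$. Suppose that $\theta\in\Theta_n(\xi)$ has $\int_J\beta_+<e^{-N}$.

Apply Lemma 4, with $\epsilon=1/4$, to the polynomial $(1-\|s-s_1\|^2/4)^{\lfloor N/4\rfloor}$. Since $r=c_{11}\beta+\mathrm{neg}$ on $J$, we obtain
$$\int_{J'}|\beta|\le C(1-\rho^2/16)^{-N/4}\big\{e^{-N}+(1-\rho^2/4)^{N/4}\big\}\le e^{-\tau N}$$
for some $\tau=\tau(\rho)>0$. For small $\gamma_0$, this contradicts (11) on $J'$. Hence $\int_J\beta_+\ge e^{-N}$ throughout $\Theta_n(\xi)$.

*Step 2: for most $\xi$, all draws have nearly the same derivative in the truth.* Let $H_\theta(\xi)=E(f_{\theta'}f_\xi^*)$ and
$$V(\xi)=\sup_\theta\big\{H_\theta(\xi)-\tfrac12Ef_{\theta'}^2-\operatorname{pen}(\theta')/n\big\}.$$
The supremum is over truncated parameters with $\sigma=\sigma^*$ and $\|\bar\beta\|_2\le1+\sup_\xi\|\beta_\xi^*\|_2$.

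Each $H_\theta$ is convex in $\xi$. It is linear in the linear model, and in the network model $h$ is convex and nonnegative. These functions are also uniformly Lipschitz in each coordinate. So $V$ has both properties.

Put $\eta=n^{-1/10}$. The second difference of $V$ in the coordinate $\xi_\alpha$, with step $\eta$, is nonnegative and has integral at most $C\eta^2$ over $\xi_\alpha\in[-1,1]$. Call $\xi$ *good at $n$* if these differences are at most $\eta^{3/2}$ for all $|\alpha|\le N^2$. By Markov's inequality, this has probability $1-O(N^{2d}\eta^{1/2})\to1$.

Every $\theta\in\Theta_n(\xi)$ attains $V(\xi)$ to within $\eta^2$. By convexity, with $\mathbf 1_\alpha$ the coordinate vector,
$$\pm\eta\,\partial_\alpha H_\theta(\xi)\le V(\xi\pm\eta\mathbf 1_\alpha)-V(\xi)+\eta^2 .$$
For good $\xi$ and any $\theta^{(1)},\theta^{(2)}\in\Theta_n(\xi)$, the two derivatives $\partial_\alpha H$ therefore differ by at most $3\eta^{1/2}$.

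*Step 3: all draws have nearly the same positive set.* By (10), or directly in the linear model, Step 2 says that
$$\Big|\int\big(c_1\beta^{(1)}-c_2\beta^{(2)}+c_3\beta_\xi^*\big)v_\alpha\Big|\le n^{-c},\qquad|\alpha|\le N^2 .$$
Here the $c_i$ are bounded, $c_1,c_2\ge1/4$, and the voxelization errors have been absorbed.

By Lemma 3, the function $c_1(G^{(1)}-t^{(1)})-c_2(G^{(2)}-t^{(2)})$ is negligibly close to some $P_0\in\mathcal P_{2N}$. On $U$ it equals $c_1\beta^{(1)}-c_2\beta^{(2)}$. For each fixed integer $\Lambda\ge1$, expansion in monomials thus gives
$$\Big|\int\chi\,(P_0+c_3\beta_\xi^*)P\Big|\le\mathrm{neg}\cdot\|P\|_\infty,\qquad P\in\mathcal P_{3\Lambda N}.$$

Taking $P=P_0$ and using (2) gives $\|P_0\|_\infty\le C_1^N|c_3|+\mathrm{neg}$, with $C_1$ independent of $\Lambda$. Next take the polynomial that represents $\mathcal W_{2\Lambda N,\Lambda N}$ in (5). Condition 3 and (6) give
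$$|c_3|e^{-o(N)}\le Ce^{-c_0\Lambda N}\|P_0\|_\infty+\mathrm{neg}.$$
Choose $\Lambda$ with $e^{c_0\Lambda}>C_1$. Then $c_3$ is negligible, and so is $\|P_0\|_\infty$.

Now fix $\theta^{(1)}\in\Theta_n(\xi)$. By Step 1, there is $x_n\in J$ with $G^{(1)}(x_n)-t^{(1)}\ge ce^{-N}$. Since $P_0$ is negligible, the same bound holds for every $\theta^{(2)}\in\Theta_n(\xi)$, with a smaller $c$. By Lemma 3(c), all these parameters select the voxel $\mathcal S_j$ that contains $x_n$.

This voxel does not depend on the data, and $\mathfrak p_j\ge\Pr\{\Theta_n(\xi)\mid\mathbf D_n\}$. By Lemma 2, for each $\xi$,
$$I(\xi\text{ is good at }n)\Big\{1-\max_{j:\ \mathcal S_j\cap J\neq\emptyset}E_\xi(\mathfrak p_j)\Big\}\to0 .$$
Dominated convergence and Step 2 complete the proof. ∎

## References

L. Baratchart, J. Leblond, and J. R. Partington. Hardy approximation to $L^\infty$ functions on subsets of the circle. *Constructive Approximation*, 12:423–435, 1996.

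Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

Y. Cho and L. K. Saul. Kernel methods for deep learning. *Advances in Neural Information Processing Systems*, 22, 2009.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

M. I. Kadec. On the distribution of points of maximum deviation in the approximation of continuous functions by polynomials. *Uspekhi Matematicheskikh Nauk*, 15(1):199–202, 1960.

J. Kang, B. J. Reich, and A.-M. Staicu. Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika*, 105(1):165–184, 2018. arXiv:1604.03192.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

A. Kroó and J. J. Swetits. On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. *Constructive Approximation*, 8:87–103, 1992.

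T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

E. B. Saff and B. Shekhtman. Interpolatory properties of best $L_2$-approximants. *Indagationes Mathematicae*, 1:489–498, 1990.

R. Shi and J. Kang. Thresholded multiscale Gaussian processes with application to Bayesian feature selection for massive neuroimaging data. arXiv:1504.06074, 2015.

J. Sjöstrand. Singularités analytiques microlocales. *Astérisque*, 95, 1982.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12:2095–2119, 2011.

B. Wu, K. Wu, and J. Kang. Bayesian scalar-on-image regression with a spatially varying single-layer neural network prior. *Journal of Machine Learning Research*, 26:1–38, 2025.
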